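# Offline Time-Independent Multi-Agent Path Planning Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

*Offline Time-Independent Multi-Agent Path Planning (OTIMAPP)* asks for one fixed path per agent such that all agents arrive under every fair schedule. The problem is known to be NP-hard. This paper proves that it is undecidable, and in fact RE-complete, even on undirected graphs in which every goal is a leaf. As in the original definition, paths may revisit vertices and the number of agents is part of the input. We also classify three decidable restrictions. On undirected graphs, OTIMAPP is $\Sigma_2^p$-complete when paths must be simple, when they must satisfy the relaxed condition used by existing solvers, and when every start is a leaf.

## 1 Introduction

Robots that share a workspace rarely share a clock. It is therefore attractive to plan routes that work whatever delays occur, so that each robot only has to wait until its next location is free. Okumura, Bonnet, Tamura, and Défago [2022] formalized this task as OTIMAPP. They proved that finding a solution is NP-hard on digraphs, and on undirected graphs when paths are simple. They also proved that verifying a solution is co-NP-complete. The journal version extends NP-hardness to unrestricted paths on undirected graphs [Okumura et al., 2023]. To our knowledge, these are the strongest lower bounds known.

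These results give no decision procedure, because loops cannot simply be cut out of a solution. Suppose that agent $x$ starts ahead of agent $y$, and that the path of $y$ contains that of $x$ as a subsequence. Then $y$ cannot finish before $x$ has made all its moves. Hence a detour can serve as synchronization, and it is unclear how long the detours must be.

This paper shows that their length has no computable bound. There are two contributions.

▶ *We prove that OTIMAPP is undecidable.* With unrestricted paths and number of agents, it is RE-complete on undirected graphs, even when all goals are leaves, and hence also on digraphs (Theorem 4.3). Section 3 shows how extra agents can forbid chosen combinations of moves, although every agent has access to every edge. Section 4.1 uses this tool to make agents compare words of unbounded length.

▶ *We determine the complexity of three restrictions.* On undirected graphs, OTIMAPP is $\Sigma_2^p$-complete (1) for simple paths, (2) for the relaxed solutions sought by the solvers of Okumura et al., and (3) for instances whose starts are all leaves (Theorem 4.5).

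Two proofs are deferred to the appendix, where they are given in full. Section 5 discusses earlier work and the ideas we take from it.

## 2 Problem Definition

An *instance* consists of a finite simple undirected graph $G$ and a finite set of agents, with pairwise distinct starts $s_i$ and pairwise distinct goals $g_i$. A *path* $\pi_i$ is a finite walk from $s_i$ to $g_i$. A *plan* gives one path to each agent.

A *configuration* places each agent $i$ at some index $t$ of its path, so that the occupied vertices are distinct. Initially all indexes are 1. The agent is *finished* if $t=|\pi_i|$. Otherwise it *requests* the arc $(\pi_i[t],\pi_i[t+1])$. Agents are activated one at a time, and an activated agent takes its requested step if the target vertex is vacant. A plan is a *solution* if all agents finish under every schedule that activates each agent infinitely often. *OTIMAPP* asks whether a solution exists.

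We use two results of Okumura et al. [2022, Theorems 3.5 and 5.1].

- A plan is a solution if and only if no reachable configuration has a deadlock. A *cyclic deadlock* is a directed cycle of requests. A *terminal deadlock* is a request for a vertex occupied by a finished agent.
- A *potential cyclic deadlock* consists of distinct agents $i_1,\dots,i_k$ and indexes $t_1,\dots,t_k$ with $\pi_{i_j}[t_j+1]=\pi_{i_{j+1}}[t_{j+1}]$ for all $j$ modulo $k$. A plan is a solution if it has no potential cyclic deadlock and no path contains another agent's goal except as its first vertex. We call such a solution *relaxed*.

**Other notation.** An *arc* is an edge with a direction, from its *tail* to its *head*. A *leaf* is a vertex of degree one. A *request path* is a directed path of arcs requested in one configuration. We write $u\sqsubseteq v$ when $u$ is a subsequence of $v$, not necessarily contiguous. RE is the class of recursively enumerable sets, and completeness refers to many-one reductions.

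## 3 Solution Analysis

### 3.1 Schedules That Every Solution Admits

**Lemma 3.1 (clearing).** *In a reachable configuration of a solution, let an unfinished agent occupy $u$. The requests starting from $u$ form a simple path that ends at a vacant vertex.*

*Proof.* Otherwise they run into a cycle or a finished agent, which is a deadlock. ∎

To *clear* $u$ is to move each agent on this path by one step, starting with the last. This vacates $u$. No other agent moves, and no agent enters $u$.

**Lemma 3.2 (leaves).** *In a reachable configuration of a solution, if agent $i$ is on a leaf, then all other agents can finish without $i$ moving. Consequently, if $s_i$ is a leaf, then:*

1. *no other path visits $s_i$;*
2. *$\pi_i$ visits no goal of another agent;*
3. *if $g_i$ is also a leaf, no other path visits $g_i$.*

*Proof.* Move the other agents for as long as possible, and suppose that one of them is unfinished. The last agent on its request path can move, so it is $i$. The preceding agent then occupies the only neighbor of the leaf. But this neighbor is the vacant vertex that $i$ requests, a contradiction.

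Applying this to the initial configuration gives (1). It also gives (2), since $i$ must be able to finish afterwards. For (3), suppose that $j\ne i$ visits $g_i$. Run the agents other than $i$ until $j$ is on $g_i$. By the first statement, $i$ can finish while $j$ stays there, which is absurd. ∎

By (1) and Lemma 3.1, we can *hold* any set of agents with leaf starts at their starts while all others finish. Thus every step of every other path is requested in some reachable configuration in which the held agents have not moved.

**Proposition 3.3 (leaf starts).** *If every start is a leaf, then every solution is relaxed.*

*Proof.* Lemma 3.2(2) gives the condition on goals. Suppose that there is a potential cyclic deadlock, and take one with the least sum of indexes. Its vertices are distinct, since otherwise it contains a smaller one. Put its agents at those indexes and all other agents at index 1. By Lemma 3.2(1), this is a configuration.

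We rewind it. Let each agent with index greater than 1 point to the previous vertex of its path. By Lemma 3.2(1), no pointer leads to an agent at index 1. A cycle of pointers would give a potential cyclic deadlock with a smaller sum. So, while pointers exist, one leads to a vacant vertex, and we move that agent back. Repeating this reaches the initial configuration. The deadlock is therefore reachable, a contradiction. ∎

### 3.2 Links and Alarms

Our reductions use connections that count towards a cyclic deadlock but along which no agent can travel.

**Definition 3.4 (linked instance).** A *link* $p\Rightarrow q$ is an ordered pair of distinct vertices, neither of which is a goal. A *linked instance* is an instance together with finitely many sets of links. A configuration is *jammed* if its requests, together with the links of one of these sets, contain a directed cycle. A plan is *safe* if it is a solution and no reachable configuration is jammed.

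**Theorem 3.5 (elimination of links).** *From a linked instance one can compute, in polynomial time, an ordinary instance that has a solution if and only if the linked instance has a safe plan. If all goals are leaves, the same holds in the output. If all starts are leaves and are not endpoints of links, then all starts in the output are leaves.*

The proof is in Appendix A. It first merges the link sets into one. It then replaces each link by a passage that auxiliary agents can fill but the original agents cannot enter.

**Definition 3.6 (alarm).** An *alarm* is a list of arcs $(u_0,v_0),\dots,(u_r,v_r)$, $r\ge1$, whose endpoints are pairwise distinct and are not goals. Its link set is
$$\{v_0\Rightarrow u_1,\ \dots,\ v_{r-1}\Rightarrow u_r,\ v_r\Rightarrow u_0\}.$$
The alarm *rings* when all its arcs are requested.

A ringing alarm causes a jam. The converse need not hold. However, a simple cycle of requests and links of one alarm, if it uses a link, alternates between links and nonempty request paths. Each of these paths runs from some $u_i$ to some $v_j$.

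## 4 Computational Complexity

Section 4.1 treats unrestricted solutions, and Section 4.2 treats the three restrictions. Both reductions construct a linked instance and then apply Theorem 3.5.

### 4.1 Finding Solutions

**Definition 4.1 (subsequence system).** A *subsequence system* has finitely many *symbols*, each with domain $\{a\}$, $\{b\}$, or $\{a,b\}^+$. It has finitely many *constraints*
$$x_1\cdots x_k\sqsubseteq y_1\cdots y_l\qquad(k,l\ge1),$$
each consisting of $k+l$ distinct symbols. It is *satisfiable* if each symbol $z$ can be given a value $w_z$ in its domain so that all constraints hold.

**Lemma 4.2.** *Satisfiability of subsequence systems is RE-hard.*

Appendix B proves this auxiliary lemma by adapting the encoding of arithmetic of Halfon, Schnoebelen, and Zetzsche [2017].

**Theorem 4.3 (undecidability).** *OTIMAPP is RE-complete on undirected graphs, even when every goal is a leaf. It is also RE-complete on digraphs.*

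*Proof.* A plan has finitely many configurations, so we can enumerate the plans and test each one. This gives membership in RE. Hardness transfers to digraphs by replacing each edge with two arcs. It remains to reduce a subsequence system to a linked instance whose goals are leaves. We may assume that the system has at least one constraint.

*A. Construction of a linked instance.*

Each symbol $z$ becomes an agent, called a *walker* and also denoted by $z$. It has four vertices $\mathrm{pre}(z)$, $\mathrm{in}(z)$, $\mathrm{out}(z)$, $\mathrm{post}(z)$, called its *gates*.

Each constraint $x_1\cdots x_k\sqsubseteq y_1\cdots y_l$ has $k+l$ further agents, called *witnesses*. A witness $e$ is specified by two gates $\sigma_e$ and $\beta_e$:

| $\sigma_e$ | $\beta_e$ | range |
|---|---|---|
| $\mathrm{pre}(y_1)$ | $\mathrm{in}(x_1)$ | |
| $\mathrm{out}(x_i)$ | $\mathrm{in}(x_{i+1})$ | $1\le i<k$ |
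| $\mathrm{pre}(y_{j+1})$ | $\mathrm{post}(y_j)$ | $1\le j<l$ |
| $\mathrm{out}(x_k)$ | $\mathrm{post}(y_l)$ | |

Within one constraint, these $2(k+l)$ gates are distinct.

Let $N$ be the total number of agents, and let $L=N+2$. The *arena* consists of two *lanes*,
$$h(a)=(a_1,\dots,a_L),\qquad h(b)=(b_1,\dots,b_L).$$
Extend $h$ to words by concatenation. An *arena arc* is a forward arc of a lane, or goes from the last vertex of a lane to the first vertex of either lane. Since $L\ge3$, no two arena arcs are opposite. Moreover, $h(u)\sqsubseteq h(v)$ if and only if $u\sqsubseteq v$. For the forward implication, erase all vertices except $a_1$ and $b_1$.

We next define the intended paths, called *routes*. Each agent $i$ has its own *exit* $T_i=(f_i,f_i',f_i'',g_i)$. The route of a witness $e$ is
$$s_e,\ \sigma_e,\ \beta_e,\ T_e .$$
A walker $z$ has one route for each value $w$ in its domain:
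$$s_z,\ s_z',\ P_z,\ \mathrm{pre}(z),\ \mathrm{in}(z),\ h(w),\ \mathrm{out}(z),\ \mathrm{post}(z),\ T_z .$$
Here $P_z$ lists the starts $s_e$ of all witnesses for which $\sigma_e$ is a gate of $z$. It has a fresh vertex before the first of these, between consecutive ones, and after the last. If there are none, it is a single fresh vertex. The graph $G$ consists of all vertices and edges that occur in routes, with directions forgotten. It is finite, and all goals are leaves.

The *opening key* of a walker $z$ is the arc $(s_z,s_z')$. The *closing key* of an agent $i$ is $(f_i',f_i'')$. The endpoints of a key, and all their neighbors, lie only on routes of its owner. An agent is *at* a key when it requests that arc.

Let $R_i$ consist of the arcs of all routes of $i$, together with $(g_i,f_i'')$. Let $W$ be the union of $R_e$ over all witnesses. An arc of $G$ *deviates* from an arc set $R$ if it is not in $R$ but its tail is an endpoint of an arc in $R$. The link sets are those of the following alarms.

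1. For each arc deviating from $W$: this arc and the opening keys of all walkers.
2. For each walker $z$ and each arc deviating from $R_z$: this arc, the opening keys of the other walkers, and the closing keys of all witnesses.
3. For each constraint: the arcs $(\beta_e,f_e)$ of its witnesses and the closing keys of its walkers.

A deviating arc touches neither a goal nor a key listed with it, so these are valid alarms.

*B. When all agents follow routes, the alarm of a constraint can ring if and only if the values violate that constraint.*

Put $X=h(w_{x_1}\cdots w_{x_k})$ and $Y=h(w_{y_1}\cdots w_{y_l})$. The constraint holds exactly when $X\sqsubseteq Y$.

Suppose first that an execution rings the alarm, and let $e$ be a witness of the constraint. The walker that owns $\sigma_e$ passes $s_e$ earlier on its route. So $e$ reaches $\sigma_e$ first, and moves on to $\beta_e$ before that walker reaches $\sigma_e$. When the alarm rings, $e$ is still on $\beta_e$, and the owner of $\beta_e$ has passed it. Therefore

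> the owner of $\beta_e$ leaves $\beta_e$ before the owner of $\sigma_e$ arrives at $\sigma_e$.

Each position of $X$ or $Y$ represents one visit by a walker to an arena vertex. Let $\alpha(p)$ and $\delta(p)$ be the arrival and departure times of the visit $X[p]$. Let $\alpha'(q)$ be the arrival time of the visit $Y[q]$. The four rows of the table, together with the order of steps within each route, give respectively
$$\alpha(1)<\alpha'(1),\qquad \alpha(p+1)\le\delta(p),\qquad \alpha'(q)<\alpha'(q+1),\qquad \alpha'(|Y|)<\delta(|X|).$$

Assume that $X\sqsubseteq Y$, say $X[p]=Y[q_p]$ with $q_1<q_2<\cdots$. If $\alpha(p)<\alpha'(q_p)$, then $\delta(p)<\alpha'(q_p)$, because these are visits by different agents to the same vertex. This in turn gives $\alpha(p+1)<\alpha'(q_{p+1})$. Induction from $p=1$ yields $\delta(|X|)<\alpha'(|Y|)$, a contradiction. Hence $X\not\sqsubseteq Y$.

Conversely, suppose that $X\not\sqsubseteq Y$. We construct an execution that rings the alarm. First move the witnesses of all other constraints, one after another, to their closing keys. Then move each witness $e$ of this constraint to $\sigma_e$. All witness starts are now vacant. Move each $x_i$ to $\mathrm{in}(x_i)$, and each $y_j$ to the vertex just before $\mathrm{pre}(y_j)$. The other walkers stay at their starts.

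From now on, move each witness $e$ of the constraint to $\beta_e$ as soon as the owner of that gate has passed it, and leave it there. This rule has three consequences.

- Once $x_1$ has stepped onto $X[1]$, the walker $y_1$ can advance to $\mathrm{in}(y_1)$. We make these moves first.
- Suppose that $x_i$ is at its last arena position and $x_{i+1}$ enters the arena. Then $x_i$ can proceed to its closing key, and we move it there at once. So the walkers $x_i$ act as one *left token*, which can advance along $X$ whenever its next vertex is vacant.
- On reaching its last arena position, $y_j$ can proceed to its closing key, and we move it there at once. If $j<l$, then $y_{j+1}$ can advance to $\mathrm{in}(y_{j+1})$. So the walkers $y_j$ act as one *right token* moving along $Y$. Just before visiting $Y[q]$, it is on $Y[q-1]$ or outside the arena.

For $q=1,\dots,|Y|$, do the following. If the left token is at position $p$ and $X[p]=Y[q]$, advance it to $X[p+1]$. Then move the right token to the vacant vertex $Y[q]$.

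The matches found in this way embed a prefix of $X$ into $Y$. Since $X\not\sqsubseteq Y$, every match has $p<|X|$. The vertex $X[p+1]$ is vacant when needed. Otherwise it would equal $Y[q-1]$, and $(X[p],X[p+1])$ and $(Y[q-1],Y[q])$ would be opposite arena arcs.

At the end, $y_l$ has passed $\mathrm{post}(y_l)$, so $\mathrm{out}(x_k)$ has been vacated. Let the left token complete $X$, and move $x_k$ to its closing key. The alarm now rings.

*C. A safe plan exists if the system is satisfiable.*

Let all agents follow the routes given by satisfying values. No agent visits another's goal, so there is no terminal deadlock.

Routes enter a lane only at its first vertex and leave it only at its last. A lane has $N+1$ arcs, so no path or cycle of requests can run through it. The route arcs outside the lanes are acyclic, because they respect the following order:

> the initial parts $s_z,s_z',P_z$; the last vertices of lanes; the pre and out gates; the in and post gates; the first vertices of lanes; the exits.

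Hence there is no cyclic deadlock.

Suppose that a reachable configuration is jammed, and let $C$ be a simple cycle of requests and links of one alarm. Then $C$ uses a link. Each agent has at most one request, and only the owner of a key visits its endpoints. This gives:

> (K) A nonempty request path that starts at the tail of a key, or ends at its head, is the key itself.

Suppose that the alarm has type 1 or 2, with deviating arc $(u,v)$. By (K), $C$ contains the link before a key if and only if it contains the link after it, and in that case the key is requested. So $C$ contains all links of the alarm, and all its keys are requested. The rest of $C$ is a request path $Q$ from $u$ to $v$, formed by agents other than the owners of these keys.

For type 2, the only remaining agent is $z$. Thus $Q$ is the single arc $(u,v)$, and it belongs to $R_z$, a contradiction.

For type 1, $Q$ consists of requests of witnesses. Each vertex has the same position, from 1 to 7, in all witness routes that contain it. Every arc of $Q$ increases this position by one. An edge of $G$ between two such vertices lies on a witness route, or is of the form $\mathrm{pre}(z)\mathrm{in}(z)$ or $\mathrm{out}(z)\mathrm{post}(z)$. In all cases its endpoints have consecutive positions. Since $u$ and $v$ are adjacent, $Q$ has one arc. So $(u,v)\in W$, again a contradiction.

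Finally, suppose that the alarm has type 3. We claim that a request path from one of its gates $\beta_e$ to the head of one of its arcs must be $(\beta_e,f_e)$. The first request leads into a lane or an exit. A lane contains no such head and cannot be crossed. A request into an exit is $(\beta_e,f_i)$ for some agent $i$. It cannot be continued, as only $i$ visits $f_i$. The vertex $f_i$ is a head in this alarm only if $i$ is a witness of the constraint, and then $\beta_i=\beta_e$ forces $i=e$.

By the claim and (K), each link of $C$ is followed by the next arc of the alarm and then by the next link. So the alarm rings, contrary to Part B. The plan is therefore safe.

*D. The system is satisfiable if a safe plan exists.*

Take a safe plan, with arbitrary paths. Every walker initially requests its opening key, since its start is a leaf.

Suppose that a witness uses an arc outside $W$. No arc of $W$ enters a start. So this witness, moving alone from the initial configuration, can advance until it requests its first such arc. This rings an alarm of type 1. Hence witnesses use only arcs of $W$.

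Within $W$, the only arc out of $s_e$ leads to $\sigma_e$. The next arc leads to an in or post gate, and the one after that enters an exit, which cannot be left. The exit $T_e$ is entered only from $\beta_e$. So $e$ follows its route, possibly followed by moves back and forth on the last edge.

Now move the witnesses, one after another, to their closing keys. Any walker $z$ can then move alone along arcs of $R_z$ without obstruction. Its first arc outside $R_z$ would ring an alarm of type 2. So $z$ also follows a route, for some value $w_z$ in its domain, up to extra moves on the last edge.

If these values violated a constraint, Part B would give an execution that rings its alarm. That execution moves no agent beyond its closing key, so the extra moves do not affect it. Since the plan is safe, all constraints hold. ∎

**Corollary 4.4 (length of solutions).** *No computable function of the number of vertices bounds the total path length of a shortest solution over all solvable undirected instances.*

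*Proof.* Such a bound would decide OTIMAPP by exhaustive search. ∎

### 4.2 Finding Restricted Solutions

**Theorem 4.5 (complexity of restrictions).** *On undirected graphs, each of the following problems is $\Sigma_2^p$-complete:*

1. *deciding whether there is a solution with simple paths;*
2. *deciding whether there is a relaxed solution;*
3. *deciding whether there is a solution, given that every start is a leaf.*

*Proof.* Erasing loops from a path only removes arcs and visits, so it preserves relaxed solutions. For (1) and (2), it therefore suffices to guess simple paths. A reachable or potential deadlock then has a certificate of polynomial size, which gives membership in $\Sigma_2^p$. By Proposition 3.3, the three questions coincide when all starts are leaves. It remains to prove hardness for such instances.

We reduce from the following $\Sigma_2^p$-complete problem [Stockmeyer, 1976]: given a CNF formula $\varphi(\xi,\eta)$, is there an assignment to $\xi$ that makes $\varphi$ unsatisfiable in $\eta$? By adding tautological clauses, assume that every variable occurs with both signs. A *conflict* is a pair consisting of a positive and a negative occurrence of one variable.

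*A. Construction of a linked instance.*

Each conflict has one agent, alone in its own component. The component has two marked arcs, one for each occurrence in the conflict.

- For a variable of $\eta$, the component is a path $k_0,\dots,k_5$ from start to goal. The marked arcs are $(k_1,k_2)$ and $(k_3,k_4)$.
- For a variable of $\xi$, the start and the goal are leaves. Their neighbors are joined by two internally disjoint branches of three edges each. The middle arc of each branch, directed towards the goal, is marked.

For the $m$ clauses, add isolated vertices $c_1,\dots,c_m$, with $c_{m+1}=c_1$. There is a single link set. Consider an occurrence in clause $j$, with marked arcs $(u_1,v_1),\dots,(u_t,v_t)$.

- For a variable of $\eta$, add $c_j\Rightarrow u_1$, $v_1\Rightarrow u_2$, …, $v_t\Rightarrow c_{j+1}$.
- For a variable of $\xi$, add $c_j\Rightarrow u_i$ and $v_i\Rightarrow c_{j+1}$ for every $i$.

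Theorem 3.5 turns this, in polynomial time, into an instance whose starts are all leaves.

*B. A safe plan exists if some assignment to $\xi$ makes $\varphi$ unsatisfiable.*

Use simple paths, and let each agent for $\xi$ take the branch of its true occurrence. This is a solution, since agents never meet. Each component contains at most one request. A jam therefore passes through $c_1,\dots,c_m$ and selects one occurrence per clause.

The selected occurrences of $\xi$ are true. For a selected occurrence of $\eta$, all its marked arcs are requested, so no two selected occurrences of $\eta$ conflict. Some assignment to $\eta$ then satisfies $\varphi$, a contradiction.

*C. Such an assignment exists if a safe plan exists.*

Call an occurrence of a variable of $\xi$ *active* if the plan traverses one of its marked arcs. Every conflict for $\xi$ has an active member. Thus, for each such variable, all positive occurrences are active or all negative occurrences are active. Assign $\xi$ so that every true occurrence is active.

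Suppose that some assignment to $\eta$ satisfies $\varphi$, and select a true occurrence in each clause. Take one traversed marked arc for each selected occurrence of $\xi$, and all marked arcs for each selected occurrence of $\eta$. These arcs all occur in the plan. They belong to different agents, because true occurrences do not conflict. The agents move independently, so all these arcs can be requested at once. This is a jam, a contradiction. ∎

## 5 Related Work

The closest work is that of Okumura et al. [2022; 2023], and several of our ingredients originate there. Their hardness proof for verification uses the fact that one agent cannot supply two arcs of the same deadlock. Our keys, link gadget, and proof of Theorem 4.5 build on this idea. They also use triangles to create deadlocks and extra agents to orient edges. Their appendix shows how a non-simple path can defeat their orientation gadget by enforcing an order of arrival. Theorem 4.3 uses that effect for computation.

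In classical multi-agent pathfinding, the planner also chooses the schedule. Feasibility is then decidable in polynomial time on undirected graphs [Kornhauser et al., 1984] and is NP-complete on digraphs [Nebel, 2024]. Finding one successful schedule along given paths is NP-hard [Abrahamsen et al., 2023].

Gimbert et al. [2022] prove that distributed controller synthesis for deadlock avoidance in lock-sharing systems is undecidable. They too use mutual exclusion to compare words produced by different processes. Their processes have individual transition systems, hold several locks, and respond to choices of an environment. An OTIMAPP agent holds one vertex of a common graph and follows a single fixed path.

Halfon et al. [2017] prove that the existential theory of the subsequence order with constants is undecidable. Lemma 4.2 follows their method of expressing multiplication through commutation and letter counts. Their formulas use negation, which our constraints lack, so we include a proof. Aiswarya et al. [2022] prove undecidability for related constraints involving shuffle.

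## 6 Conclusion

OTIMAPP is undecidable on undirected graphs, so a correct solver that always terminates must miss some solvable instances. Placing all goals at leaves does not change this, whereas placing all starts at leaves makes the problem $\Sigma_2^p$-complete. Our reductions use an unbounded number of agents and vertices of unbounded degree. They leave open the cases of a fixed number of agents and of grid maps.

# Appendix

## A Proof of Link Elimination

We prove Theorem 3.5 in two stages. Both take polynomial time. Both attach new edges to old vertices only at endpoints of links, and both give every new agent a leaf start and a leaf goal that are not endpoints of links. The statements about leaves follow.

### A.1 From Several Link Sets to One

Regard links from different sets as different, even if their endpoints agree. For each two links from different sets, add an agent called an *arbiter*. It travels from $k_0$ to $k_5$ in a new component, the path $k_0,\dots,k_5$. Assign $(k_1,k_2)$ to one of the two links and $(k_3,k_4)$ to the other.

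Replace each link $p\Rightarrow q$, with assigned arcs $(u_1,v_1),\dots,(u_t,v_t)$, by the *chain*
$$p\Rightarrow u_1,\quad v_1\Rightarrow u_2,\quad\dots,\quad v_t\Rightarrow q .$$
If $t=0$, keep the link. All chains together form the single new link set.

Extend a safe plan of the old instance by simple paths for the arbiters. Suppose that a reachable configuration has a cycle of requests and new links. An arbiter's component contains at most one request. So whenever the cycle enters that component, it takes one assigned arc and leaves by the next link of the same chain. The cycle thus consists of whole chains and old requests. Chains from different sets would need two requests from one arbiter. Contracting the chains therefore gives a jam in the old instance, a contradiction.

Conversely, take a safe plan of the new instance, and suppose that its restriction to the old agents reaches a jam. Every path of an arbiter traverses both assigned arcs, and arbiters move independently. Each arbiter has at most one arc assigned to the link set of the jam. We can therefore have all arcs assigned to this set requested at once. This gives a jam in the new instance, a contradiction.

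### A.2 From One Link Set to an Ordinary Instance

*A. Construction.*

For each link $p\Rightarrow q$, add a new triangle $r_0r_1r_2$ and the edges $pr_1$ and $r_2q$. The old vertices and the triangle vertices form the *core*. Let $n$ be its size.

A *helper from $u$ to $v$* is a new agent whose start is a new leaf attached to $u$ and whose goal is a new leaf attached to $v$. A *stream from $u$ to $v$* consists of $n+1$ such helpers. For each link, add:

- one helper from $r_0$ to $r_2$, called the *keeper*;
- three streams: from $p$ to $r_1$, from $r_2$ to $q$, and from $r_2$ to $r_0$.

*B. A solution exists if a safe plan exists.*

Keep the paths of the old agents. Let each stream use the edge between its two vertices, and let each keeper use $r_0,r_1,r_2$. Deleting the helpers from any execution leaves an execution of the safe plan. Helpers visit no old goals, and their own goals are visited by nobody else. So there is no terminal deadlock.

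Consider a cycle of requests. It contains no new leaf, since the edge at such a leaf is used in one direction only. If it contained a vertex $r_0$, it would continue with $(r_0,r_1)$ and $(r_1,r_2)$. This is impossible, because only the keeper uses these arcs. Hence the cycle can cross a gadget only as $p,r_1,r_2,q$. Replacing each such passage by its link gives a reachable jam of the safe plan, a contradiction.

*C. A safe plan exists if a solution exists.*

Fix a solution, with arbitrary paths. By Lemma 3.2, each new leaf is visited only by its own helper. Thus a helper from $u$ to $v$ moves only between its start and $u$ until it first requests an arc from $u$ to a core vertex. We call this its *first arc*. If the helper has not moved and $u$ is vacant, we can *inject* it: move it alone until it requests its first arc.

**Claim 1 (flooding).** *For a stream from $u$ to $v$:*

*(a) some helper of the stream, from its first arc onwards, reaches $v$ without returning to $u$;*

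*(b) no agent outside the stream uses the arc $(v,u)$.*

*Proof.* Start from any reachable configuration in which the stream has not moved. Repeat the following $n+1$ times: clear $u$ if it is occupied, and inject the next helper of the stream. Clearing is possible because $u$ is not a goal. It does not disturb the helpers still waiting at their starts. Throughout this process, no agent enters $u$ from a core vertex.

At the end, one of the $n+1$ helpers is outside the core. It has not returned to $u$, so it is not on its start. It is therefore on its goal and has passed $v$. This proves (a).

For (b), hold the stream until an outside agent requests $(v,u)$, and then run the same process. That agent stays on $v$ throughout, so no helper can pass $v$, a contradiction. ∎

**Claim 2 (filling).** *Let $C$ be a simple directed cycle in the core, possibly of length two. There is no reachable configuration in which every arc of $C$ is either requested or is the first arc of a helper that has not moved.*

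*Proof.* Suppose that there is one. Call a vertex of $C$ *set* if its outgoing arc on $C$ is requested. We increase the number of set vertices while preserving the hypothesis. This eventually produces a cyclic deadlock.

If a vertex of $C$ is vacant, inject the helper for its outgoing arc. Otherwise, choose an unset vertex. It is not a goal, since a helper is attached to it. By Lemma 3.1, its request path ends at a vacant vertex, which lies outside $C$. Let $u$ be the last vertex of this path on $C$. Then $u$ is unset, and clearing it moves no other agent on $C$ and no waiting helper. Clear $u$ and inject the helper for its outgoing arc. ∎

Now fix a gadget. By Claim 1(b), each of the arcs
$$(r_1,p),\qquad(q,r_2),\qquad(r_0,r_2)$$
is unavailable to all agents outside the stream that runs in the opposite direction. We draw four conclusions.

1. The keeper's first arc is $(r_0,r_1)$. No other agent uses $(r_1,r_0)$. Otherwise, hold the keeper until that arc is requested, and apply Claim 2 to the cycle $r_0,r_1,r_0$.

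2. Each of the three streams has a helper whose first arc is the direct arc between the stream's two vertices. To see this, take the helper of Claim 1(a). A helper from $p$ to $r_1$ can enter the triangle only by $(p,r_1)$. A helper from $r_2$ to $q$ can pass from the triangle to the rest of the core only by $(r_2,q)$. By conclusion 1, a helper from $r_2$ to $r_0$ can first reach $r_0$ only by $(r_2,r_0)$. In each case the helper does not return to the tail of this arc beforehand, so it is the first arc.

3. Old agents stay in the old graph. They could enter the triangle only at $r_1$, and they cannot leave $r_1$ towards $p$, $r_0$, or a new leaf. Suppose that one uses $(r_1,r_2)$. Hold all helpers until this arc is requested. Conclusions 1 and 2 then contradict Claim 2 for the cycle $r_1,r_2,r_0,r_1$.

4. The keeper stays on its start, $r_0$, and $r_1$ until it requests $(r_1,r_2)$. It must eventually do so, since no other way out is available.

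By conclusion 3, the old agents' paths form a plan of the old instance. With all helpers held, every execution of this plan is an execution of the new instance. So the plan has no reachable deadlock.

Suppose that it reaches a jam, and take a simple cycle of requests and links. For each link on the cycle, move its keeper until it requests $(r_1,r_2)$, as conclusion 4 allows. Replace the link by $p,r_1,r_2,q$. Every arc of the resulting cycle is requested or, by conclusion 2, is the first arc of a helper that has not moved. This contradicts Claim 2. The plan is therefore safe. ∎

## B Proof of Lemma 4.2

By the Davis–Putnam–Robinson–Matiyasevich theorem, solvability of polynomial equations in positive integers is RE-complete [Matiyasevich, 1993]. Move negative terms to the other side and introduce an unknown for each subterm. This gives a system of equations of the forms $k=1$, $k=m+p$, and $k=mp$ over the positive integers. An equality of two unknowns is expressed as multiplication by 1.

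We may use letters and repeated variables in constraints. To restore the form of Definition 4.1, replace each occurrence of a letter by a fresh symbol with that one-element domain. Replace each occurrence of a variable $Z$ by a fresh variable $Z'$, and add $Z\sqsubseteq Z'$ and $Z'\sqsubseteq Z$. We may also use equations between words, since an equation is a pair of constraints. All variables range over $\{a,b\}^+$.

We need two facts. First, if a nonempty word $u$ is not a proper power, then $uw=wu$ holds exactly when $w$ is a power of $u$ [Lothaire, 1983]. This applies whenever the letter counts $|u|_a$ and $|u|_b$ are coprime. Second, if $w$ is a concatenation of blocks $a^ib$ with $i\ge1$, then
$$(ab)^j\sqsubseteq w\iff j\le|w|_b,\qquad\quad w\sqsubseteq(ab)^j\iff |w|_a\le j. \tag{$*$}$$
Necessity follows by counting letters, and sufficiency from $ab\sqsubseteq a^ib\sqsubseteq(ab)^i$.

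For each unknown $k$, introduce a variable $K$ with $K\,ab=ab\,K$. Its possible values are the words $(ab)^k$ with $k\ge1$. The equations $k=1$ and $k=m+p$ become $K=ab$ and $K=MP$. For $k=mp$, introduce fresh variables $U,V,Z$ and two groups of constraints.

The first group is
$$U\,aM=aM\,U,\qquad K\sqsubseteq U\sqsubseteq KP .$$
The letter counts of $aM$ are $m+1$ and $m$. So the equation says that $U=(a(ab)^m)^t$ for some $t\ge1$. By $(*)$, the other constraints say
$$k\le mt,\qquad (m+1)t\le k+p .$$
They imply $t\le p$, and hence $k\le mp$. If $k=mp$, they hold with $t=p$.

The second group is
$$Z\,aab=aab\,Z,\qquad M\sqsubseteq Z\sqsubseteq MM,\qquad V\,abZ=abZ\,V,\qquad KP\sqsubseteq V\sqsubseteq KKP .$$
By $(*)$, the first two conditions say exactly that $Z=(aab)^m$. The letter counts of $abZ$ are then $2m+1$ and $m+1$, which are coprime. So the third condition says that $V=(ab(aab)^m)^t$ for some $t\ge1$. The last one says
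$$k+p\le(m+1)t,\qquad (2m+1)t\le 2k+p .$$
Adding these inequalities gives $mt\le k$. The first then gives $p\le t$, and hence $mp\le k$. If $k=mp$, both hold with $t=p$.

The two groups together can therefore be satisfied exactly when $k=mp$. So the subsequence system is satisfiable if and only if the arithmetic system is. ∎
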